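\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calA}{\mathcal A}
\newcommand{\calU}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Long-Context Markov Prediction: Optimal Mixing and Order Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study next-symbol prediction in Kullback--Leibler loss from $n$ consecutive symbols of a stationary Markov chain of order $r$ on a fixed alphabet of size $k$. For higher-order chains, the minimax risk was known for constant $r$ and without a mixing assumption. We determine how it depends on the order and the mixing time together. For all $r\ge2$, $\tmix\ge r$ and $n\ge r^2k^r$, it equals
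\[
\frac{k^r}{n}\log\Big(2+\min\Big\{\frac{\tmix}{r^3},\frac{n}{k^r}\Big\}\Big)
\]
up to constants that depend only on $k$. Slow mixing therefore costs nothing until the mixing time reaches the cube of the context length.

The upper bound centers a Bayesian mixture on lagged counts and confines their dependence to one mixing window. A new inequality for circulations on the de Bruijn graph controls that window. The predictor does not need to know $\tmix$. The lower bound packs order $k^r/r^2$ sticky, rarely entered traps into the space of contexts.
\end{abstract}

\section{Introduction}

Predicting the next symbol from the recent past is the basic task of language modeling and universal compression. The classical model is a Markov chain of order $r$, which has order $k^r$ parameters on a fixed alphabet of size $k$. From independent data, a distribution with that many parameters can be learned to Kullback--Leibler (KL) risk of order $k^r/n$. Prediction along one trajectory can be harder, because the trajectory may end in a region that it has only just entered \cite{fops,hop,hjw}.

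Han, Jana and Wu \cite{hjw} showed that, for each fixed $r\ge2$, this effect costs a factor $\log(n/k^{r+1})$ in the worst case. Their constants depend on $r$. They also asked how fast a chain must mix for the parametric rate to return, and gave answers for first-order reversible chains. Those answers do not cover long contexts. There the chain of contexts has $k^r$ states, is generally irreversible, and needs about $r$ steps merely to forget its starting symbols. It remained open how slowly such a source may mix before prediction becomes harder than parametric estimation, and what the cost is beyond that point.

We settle both questions for every fixed alphabet. The extra factor in the risk is
\[
\log\big(2+\min\{\tmix/r^3,\;n/k^r\}\big).
\]
The threshold $r^3$ is much larger than the fastest possible mixing time and exponentially smaller than the number of states.

\subsection{Technical challenge and proof novelty}

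\paragraph{The limitation of redundancy and visit counts.}
The argument of \cite{hjw} bounds the risk by the cost of compressing the whole sample, divided by $n$. That cost includes learning every parameter from scratch, so the factor $\log(n/k^r)$ stays even when the chain mixes quickly. One can instead charge each context for the fluctuation of its visit count. However, cycles of length $r$ cover almost all contexts, so a typical context can recur $\tmix/r$ times in one mixing window. This accounting would put the threshold at $r$.

\paragraph{Our approach: a lagged anchor and one mixing window.}
Our lagged anchor loosely echoes the lag-blocking viewpoint of Sarkar, Chakrabartty and Aggarwal \cite{sca}. They analyze stochastic gradient descent along a Markov chain by freezing the adaptive quantity at a lagged time, so that dependence is paid for only within one mixing window. Here the frozen quantity is a prior, centered on the transition counts of an older block of the sample. The recent block is handled by a pathwise likelihood inequality. What remains is the cost of replacing the lagged counts by their means. Cutting the lags into blocks of length $\tmix$ reduces that cost to a count of returns within a single window.

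Only returns that use a non-dominant symbol need to be paid for, because flow conservation gives the scale of the dominant transitions. Such returns are scarce for a combinatorial reason: each choice stays in the context for $r$ steps. Informally, a trap needs about $r^2$ contexts before a constant fraction of them can branch. It then yields one informative symbol every $r$ steps, and so takes $r^3$ steps to show each of its parameters once. Lemma~\ref{lem:circ} makes this precise, and the lower bound constructs traps of exactly this shape.

\subsection{Contributions}
\begin{enumerate}
\item We give one predictor that attains the rate above for all mixing times simultaneously. It needs no reversibility and no lower bound on stationary probabilities.
\item We prove a matching lower bound whose constant is independent of the order, for every alphabet including the binary one.
\item Taking $\tmix=\infty$, we extend the fixed-order rate of \cite{hjw} to all orders with $r^2k^r\le n$, for fixed $k$.
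\end{enumerate}

\section{Related work}

Table~\ref{tab} lists the closest results.

\begin{table}[h]
\centering\small
\caption{Minimax KL prediction risk from one stationary trajectory, for sufficiently large $n$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Model & Mixing assumption & Risk\\
\midrule
\cite{fops} & $r=1$, $k=2$ & none & $\Theta(\log\log n/n)$\\
\cite{hjw} & $r=1$, $k\ge3$ & none & $\Theta(\frac{k^2}{n}\log\frac n{k^2})$\\
\cite{hjw} & $r=1$, $k=2$ & spectral gap $\gamma$ & $\Theta(\frac1n\max\{1,\log\log\min\{n,\frac1\gamma\}\})$\\
\cite{hjw} & $r=1$, reversible & large enough gap & $O(k^2/n)$\\
\cite{hjw} & fixed $r\ge2$ & none & $\Theta_r(\frac{k^{r+1}}n\log\frac n{k^{r+1}})$\\
This paper & any $r\ge2$, fixed $k$ & mixing time $\tmix$ & $\Theta_k(\frac{k^r}n\log(2+\min\{\frac{\tmix}{r^3},\frac n{k^r}\}))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Closest comparison.}
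We take the formulation from \cite{hjw}. We also use their averaging over suffix lengths, which goes back to \cite{yb}, and their idea of a lazy state that makes the effective sample size random. Tuning a rare sticky event to the mixing time also appears in the heavy-tailed lower bound of \cite{sca}. We sum covariances over lags, whereas \cite{sca} use residue-class martingales.

\paragraph{Other work on dependent sequences.}
Han, Jiang and Wu \cite{hjiw} treat hidden Markov and renewal processes without mixing assumptions. Wolfer and Kontorovich \cite{wk} estimate the whole transition matrix, at a cost that involves the smallest stationary probability. Kavian, Zaidi and Sefidgaran \cite{kzs} bound generalization gaps for next-token prediction under Markovian data.

\paragraph{Borrowed tools.}
The likelihood step is the resolvability argument of Barron and Cover \cite{bc}. Lemma~\ref{lem:circ} is in the spirit of Cassaigne's theorem that linear subword complexity has bounded increments \cite{cas}, although it does not use that theorem. The lower bound uses a difference map related to Lempel's \cite{lem}, and the classical cycle-joining construction of de Bruijn sequences \cite{fre}.

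\paragraph{Scope of the comparison.}
The higher-order theorem of \cite{hjw} lets $k$ grow with $r$ fixed, whereas ours lets $r$ grow with $k$ fixed. Their predictor is computationally efficient. We make no such claim for ours.

\section{Problem formulation and assumptions}

Let $\calA=\{0,\dots,k-1\}$ with $k\ge2$. A \emph{context} is a word in $\calA^r$, and $K=k^r$.

\begin{assumption}[Source]\label{as:source}
The process $(X_t)$ is stationary. Given the past, $X_{t+1}$ has law $M(Z_t,\cdot)$, where $Z_t=(X_{t-r+1},\dots,X_t)$.
\end{assumption}

Let $P$ be the transition matrix of $(Z_t)$ and let $\pi$ be the law of $Z_0$.

\begin{assumption}[Uniform mixing]\label{as:mix}
For a positive integer $\tmix$ and every $m\ge0$,
\[
\max_s\|P^m(s,\cdot)-\pi\|_{\mathrm{TV}}\le2^{-\lfloor m/\tmix\rfloor}.
\]
The value $\tmix=\infty$ is allowed and imposes no condition.
\end{assumption}

A predictor maps $X_1,\dots,X_n$ to a distribution $Q$ on $\calA$. Its risk is $\E\,\KL(M(Z_n,\cdot)\|Q)$. We write $\Risk(k,r,n,\tmix)$ for the minimax risk under Assumptions~\ref{as:source} and~\ref{as:mix}.

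\begin{remark}[Range of the mixing time]\label{rem:doeblin}
Starting contexts that differ in their last two symbols lead to disjoint sets of contexts for $r-2$ steps. Hence $\tmix\ge r-1$ always. Conversely, suppose that $P^m(s,\cdot)\ge\nu/2$ for all $s$, for one distribution $\nu$ and one $m\le\tmix$. Doeblin's coupling then shows that $\pi$ is unique and that Assumption~\ref{as:mix} holds.
\end{remark}

\paragraph{Notation.}
The constants $c,C>0$ depend only on $k$ and may change between lines. Juxtaposition of words is concatenation, and $0^j$ and $1^j$ denote runs of length $j$.

\section{Sharp upper and lower bounds}

\subsection{Upper bound for an unknown mixing time}

Appendix~\ref{app:upper} specifies a countable family of positive kernels $M_\phi$ and weights $W(\phi\mid N)>0$ with $\sum_\phi W(\phi\mid N)\le1$. The weights depend on a table $N$ of transition counts.

\begin{definition}[Lag-anchored predictor]\label{def:pred}
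Let $b=\lfloor(n-r+1)/2\rfloor$. For $t=1,\dots,b$, take the last $b+t-1$ transitions of the sample. Compute $N$ from the oldest $b$ of them. Update the prior proportional to $W(\cdot\mid N)$ by Bayes'  rule with the other $t-1$, and let $Q_t$ be the posterior mean of $M_\phi(Z_n,\cdot)$. Output $Q=b^{-1}\sum_tQ_t$.
\end{definition}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $r\ge1$ and $n\ge2r$. Under Assumptions~\ref{as:source} and~\ref{as:mix}, the predictor of Definition~\ref{def:pred} has risk at most
\begin{equation}\label{eq:rate}
C\,\frac{k^r}{n}\log\Big(2+\min\Big\{\frac{\tmix}{r^3},\frac n{k^r}\Big\}\Big).
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\subsection{A matching lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
If $r\ge2$, $\tmix\ge r$ and $n\ge r^2k^r$, then
\[
\Risk(k,r,n,\tmix)\ge c\,\frac{k^r}{n}\log\Big(2+\min\Big\{\frac{\tmix}{r^3},\frac n{k^r}\Big\}\Big).
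\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The two theorems give the threshold at once.

\begin{corollary}[Cubic threshold]
Fix $k$. Along any sequence of parameters as in Theorem~\ref{thm:lower} with $n/k^r\to\infty$, the minimax risk is $O(k^r/n)$ if and only if $\tmix=O(r^3)$.
\end{corollary}

\section{Relaxing stationarity}

\begin{corollary}[Arbitrary initial context]\label{cor:start}
Suppose that $Z_0$ has an arbitrary law, and that Assumption~\ref{as:mix} holds with $\pi$ the invariant law. If $n\ge\max\{4r,\,4\tmix\log_2n\}$, the bound \eqref{eq:rate} is still attainable without knowing $\tmix$.
\end{corollary}

Appendix~\ref{app:start} contains the proof.

\section{Proof roadmap}

\paragraph{Upper bound: Theorem~\ref{thm:upper}.}
Lemma~\ref{lem:var} bounds the variance of each transition count through returns within one mixing window. Lemma~\ref{lem:return} shows that returns by non-dominant symbols are few on average over contexts. It does so by applying the deterministic Lemma~\ref{lem:circ} to the loops of a path of mean length $\tmix$. Lemmas~\ref{lem:approx} and~\ref{lem:code} then produce an accurate kernel that has large weight given the lagged counts.

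\paragraph{Lower bound: Theorem~\ref{thm:lower}.}
Lemmas~\ref{lem:base} and~\ref{lem:short} give the parametric term and handle bounded orders. For large orders we put $X_t=X_{t-\ell}+Y_t$ modulo $k$, with $r-\ell=O(\log r)$. The last $r-\ell$ differences $Y_t$ act as a clock, which triggers a short random burst every $\ell$ steps. Lemmas~\ref{lem:clock} and~\ref{lem:decode} build this clock. Lemma~\ref{lem:fresh} checks the mixing time, and Lemma~\ref{lem:bayes} bounds the Bayes risk.

\section{Conclusion}

On a fixed alphabet, a Markov source of order $r$ can be predicted at the parametric rate up to mixing time $r^3$. Beyond that point the cost grows logarithmically, until it reaches the rate that holds without mixing. Three questions remain: whether an efficient predictor attains this rate, what happens when $k$ and $r$ grow together, and whether \eqref{eq:rate} is tight for $k^r\le n<r^2k^r$.

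\appendix

\section{Deterministic backbone: an inequality for circulations}

The de Bruijn graph has the contexts as its vertices. Each word of length $r+1$ is an edge from its prefix to its suffix. A \emph{circulation} is a function $f\ge0$ on edges with $\sum_af(as)=\sum_af(sa)$ for every context $s$.

For a word $v$ of length at most $r$, let $f(v)$ be the total weight of the edges that begin with $v$. By the balance condition, this is also the total weight of those that end with $v$. Define the \emph{branching mass}
\[
B_f(v)=f(v)-\max_af(va).
\]
Let $r\ge4$ and $q=\lfloor r/4\rfloor$. Call a context $s$ \emph{periodic} if its subword $s_{r-3q+1}\cdots s_{r-q}$ has a period smaller than $q$. There are at most $k^{r-2q}\sum_{p<q}k^p\le Kk^{-q}$ periodic contexts.

\begin{lemma}[Branching inequality]\label{lem:circ}
If a circulation $f$ has total weight $m$ and is positive on $V$ contexts, then
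\[
\sum_{s\text{ not periodic}}\sqrt{B_f(s)}\le kV\sqrt{m/q^3}.
\]
\end{lemma}

\begin{proof}
Fix $j\in\{3q,\dots,4q-1\}$ and write contexts as $uv$ with $|v|=j$. Whether $uv$ is periodic depends only on $v$.

\emph{A non-periodic $v$ has at most $V/q$ extensions $u$ with $f(uv)>0$.}
Every context in the support has a predecessor in the support. So for each such $u$ and each $0\le i<q$, some context in the support ends with $uv_1\cdots v_{j-i}$. For equal $i$ and different $u$, these contexts differ. If two of them coincided for $i<i'$, then $v_1\cdots v_{j-i}$ would have period $i'-i<q$. That word contains the subword in the definition of periodicity, so this is impossible. Hence each $u$ accounts for $q$ contexts of its own.

Since $\sum_uB_f(uv)\le B_f(v)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:left}
\sum_{s\text{ not periodic}}\sqrt{B_f(s)}\le\sqrt{V/q}\sum_{|v|=j}\sqrt{B_f(v)}.
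\end{equation}

\emph{The right side telescopes in $j$.}
Put $F_j=\sum_{|v|=j}\sqrt{f(v)}$. Let $x=\max_af(va)$ and $y=B_f(v)\le(k-1)x$. If $x>0$, then
\[
\sum_a\sqrt{f(va)}-\sqrt{f(v)}\ge\sqrt x+\sqrt y-\sqrt{x+y}\ge\frac{\sqrt{xy}}{\sqrt x+\sqrt y}\ge\frac{\sqrt y}{k}.
\]
Thus $\sum_{|v|=j}\sqrt{B_f(v)}\le k(F_{j+1}-F_j)$. Sum \eqref{eq:left} over the $q$ values of $j$ and use $F_{4q}\le F_r\le\sqrt{Vm}$.
\end{proof}

\section{Variance and return estimates}

Let $N(s,a)$ count the uses of the edge $sa$ in $b$ consecutive transitions. Put $\lambda(s)=b\pi(s)$ and $\lambda(s,a)=\lambda(s)M(s,a)=\E N(s,a)$. In this appendix $\tmix<\infty$, and we define
\[
G_s=\sum_{i\ge0}(1-1/\tmix)^iP^i(s,s)\le\tmix,\qquad g_s=\big(1-\max_aM(s,a)\big)G_s.
\]
If $\pi(s)=0$, we set $g_s=0$ instead.

\begin{lemma}[Reduction to one window]\label{lem:var}
$\Var N(s,a)\le\lambda(s,a)\big(1+11M(s,a)G_s\big)$.
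\end{lemma}

\begin{proof}
Let $s'$ be the endpoint of the edge $sa$. The indicators that this edge is used at two times $i+1$ apart have covariance $\pi(s)M(s,a)^2(P^i(s',s)-\pi(s))$. Hence
\[
\Var N(s,a)\le\lambda(s,a)\Big(1+2M(s,a)\sum_{i\ge0}\big(P^i(s',s)-\pi(s)\big)_+\Big).
\]
Cut the lags into blocks of length $\tmix$. Let $\nu_j$ be the positive part of $P^{j\tmix}(s',\cdot)-\pi$, which has mass at most $2^{-j}$. Then $P^{j\tmix+i}(s',\cdot)-\pi\le\nu_jP^i$. Conditioning on the first visit to $s$ shows that, for every context $z$,
\[
\sum_{i<\tmix}P^i(z,s)\le\sum_{i<\tmix}P^i(s,s)\le eG_s.
\]
So block $j$ contributes at most $2^{-j}eG_s$. The claim follows because $4e<11$.
\end{proof}

\begin{lemma}[Non-dominant returns are scarce]\label{lem:return}
$\sum_s\sqrt{g_s}\le CK\big(1+\sqrt{\tmix/r^3}\big)$.
\end{lemma}

\begin{proof}
For $r<4$ this follows from $g_s\le\tmix$, so let $r\ge4$. Periodic contexts contribute at most $Kk^{-q}\sqrt{\tmix}\le CK\sqrt{\tmix/r^3}$. Contexts with $g_s<48k$ contribute at most $CK$. Call all other contexts \emph{costly}.

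Run the stationary chain for an independent lifetime $\zeta$ with $\Pp(\zeta>i)=(1-1/\tmix)^i$. The path \emph{visits} $Z_i$ and \emph{uses} the edge $Z_iX_{i+1}$ for $0\le i<\zeta$. Let $p_s$ be the probability that it visits $s$. Since $\zeta$ is memoryless, the killed path has the strong Markov property. In particular, a path started at $z$ visits $s$ with probability at most $p_s/p_z$.

Fix $p\in\{1,\frac12,\frac14,\dots\}$ and call $z$ \emph{rare} if $p_z\le2p$. A \emph{segment} is a maximal interval of times at which the path visits rare contexts. The edges used in a segment form a walk. Erasing loops splits this walk into a self-avoiding path and a circulation. Let $f$ be the sum of these circulations over all segments. Its weight is at most $\zeta$, and it is supported on rare visited contexts.

\emph{Costly contexts branch in $f$.}
Let $s$ be costly with $p/2<p_s\le p$, and condition on visiting it. Let $J$ be the number of segments that visit $s$, and let $T_a$ be the number of uses of $sa$. A self-avoiding path leaves $s$ at most once, so $f(sa)\ge T_a-J$. From a context that is not rare, the path visits $s$ with probability at most $1/2$. Hence $\Pp(J\ge3)\le1/4$.

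Let $a$ be either of the two most likely symbols at $s$. Then $\E T_a=M(s,a)G_s\ge\kappa$, where $\kappa=g_s/k\ge48$. Let $\rho=\Pp(T_a\ge1)$, and let $\rho'\le\rho$ be the probability of using $sa$ again after a use. We have $\E T_a=\rho/(1-\rho')$, so $1-\rho\le1-\rho'\le1/\kappa$. Therefore $\Pp(T_a\ge\lfloor\kappa/8\rfloor)\ge7/8$.

With conditional probability at least $1/2$, both symbols thus satisfy $f(sa)\ge\kappa/8-3\ge\kappa/16$. In that case $B_f(s)\ge\kappa/16$. Removing the conditioning gives
\begin{equation}\label{eq:branch}
\E\sqrt{B_f(s)}\ge\frac p{16}\sqrt{g_s/k}.
\end{equation}

\emph{Summation.}
Let $H$ be the first hitting time of a context $z$ by the unkilled chain. By stationarity, $\Pp(H=i)$ is nonincreasing in $i$. Given $H<\zeta$, the variable $H$ is therefore stochastically smaller than an unconditioned copy of $\zeta-1$, while $\zeta-H$ has mean $\tmix$. It follows that $\E[\sqrt\zeta\,\mathbf 1\{H<\zeta\}]\le p_z\sqrt{2\tmix}$. Take expectations in Lemma~\ref{lem:circ} and apply \eqref{eq:branch}:
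\[
\sum_{s\text{ costly},\ p/2<p_s\le p}\sqrt{g_s}\le C\sqrt{\tmix/r^3}\sum_{z:\,p_z\le2p}\frac{p_z}{p}.
\]
Now sum over $p$. Each $z$ contributes at most $4$ to the resulting double sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: the upper bound}\label{app:upper}

\paragraph{The kernels.}
A description $\phi$ gives, for each context $s$, two symbols $a_s,d_s$, two integers $j_s,x_s$, and positive integers $y(s,a)$ for $a\ne a_s$. Put $U_s=\sum_{a\ne a_s}y(s,a)$. The row $M_\phi(s,\cdot)$ is proportional to
\[
\mu(s,a)=y(s,a)^2\quad(a\ne a_s),\qquad\mu(s,a_s)=\exp(j_s+x_s/U_s).
\]

\paragraph{The weights.}
The word $d_ss$ is an edge into $s$. Write it as $s^-a^-$, where $s^-$ is a context. If $a^-=a_{s^-}$, call $s^-$ the \emph{parent} of $s$. In each cycle of the parent relation, call the lexicographically first context a \emph{root}. Let $\hat H_s=\log(1+N(s,a_s))$ and
\[
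\hat\jmath_s=\begin{cases}\lfloor\hat H_s\rfloor&\text{if $s$ is a root},\\ j_{s^-}&\text{if $s$ has a parent and is not a root},\\ \lfloor2\log y(s^-,a^-)\rfloor&\text{if $s$ has no parent}.\end{cases}
\]
Let $\hat x_s=\lfloor U_s\operatorname{clip}(\hat H_s-j_s)\rfloor$, where clip is the projection onto $[0,1]$. With $\omega(i)=\frac13(1+|i|)^{-2}$, define
\[
W(\phi\mid N)=k^{-2K}\prod_s\Big[\omega(j_s-\hat\jmath_s)\,\omega(x_s-\hat x_s)\prod_{a\ne a_s}\omega\big(y(s,a)-\lfloor\sqrt{N(s,a)}\rfloor-1\big)\Big].
\]
Choose first the symbols, then the $y$'s, then the $j$'s (each non-root after its parent), and finally the $x$'s. Every center depends only on earlier choices, and $\sum_{i\in\Z}\omega(i)\le1$. Hence $\sum_\phi W(\phi\mid N)\le1$.

\paragraph{The target description.}
We define $\phi^*$ from the true source. Let $a_s$ maximize $M(s,\cdot)$, and let $d_s$ select the edge into $s$ with the largest $\lambda$. With $H_s=\log(1+\lambda(s,a_s))$, set
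\[
y(s,a)=\lfloor\sqrt{\lambda(s,a)}\rfloor+1,\qquad j_s=\lfloor H_s\rfloor,\qquad x_s=\lfloor U_s(H_s-j_s)\rfloor.
\]

\begin{lemma}[Approximation]\label{lem:approx}
For every $s$, $\lambda(s)\,\KL(M(s,\cdot)\|M_{\phi^*}(s,\cdot))\le9k$.
\end{lemma}

\begin{proof}
Write $\lambda_a=\lambda(s,a)$ and $\mu_a=\vartheta\mu(s,a)$, with $\vartheta$ chosen so that $\mu_{a_s}=1+\lambda_{a_s}$. Then $1\le\vartheta\le e^{1/U_s}\le1+2/U_s$. Two uses of $\log z\le z-1$ bound the left side by
\[
\sum_a\Big(\lambda_a\log\frac{\lambda_a}{\mu_a}-\lambda_a+\mu_a\Big)\le\sum_a\frac{(\lambda_a-\mu_a)^2}{\mu_a}.
\]
The term $a=a_s$ is at most $1$. For any other $a$, put $y=y(s,a)$. Then $|y^2-\lambda_a|\le2y$, so the term is at most $8+2(\vartheta-1)^2y^2\le8+8y^2/U_s^2$. The total is at most $1+8(k-1)+8\le9k$.
\end{proof}

\begin{lemma}[Replacement cost]\label{lem:code}
Reading $g_s=\infty$ when $\tmix=\infty$, we have
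\[
\E\log\frac1{W(\phi^*\mid N)}\le C\sum_s\log\big(2+\min\{g_s,\lambda(s)\}\big)+C\sum_{s\text{ root}}\log\big(2+\min\{\tmix,\lambda(s)\}\big).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, a factor $\omega(\Delta)$ costs at most $\log3+2\log(1+\E|\Delta|)$. We bound $\E|\Delta|$ for each kind of factor. Counts with mean zero vanish almost surely. For the others, use $(\sqrt N-\sqrt\lambda)^2\le\min\{(N-\lambda)^2/\lambda,\,N+\lambda\}$ and Lemma~\ref{lem:var} to get
\begin{equation}\label{eq:root}
\E\big(\sqrt{N(s,a)}-\sqrt{\lambda(s,a)}\big)^2\le\min\{1+11M(s,a)G_s,\ 2\lambda(s)\}.
\end{equation}

\emph{The $y$'s.} For $a\ne a_s$ we have $M(s,a)G_s\le g_s$, so \eqref{eq:root} suffices.

\emph{The $j$'s.} Stationarity makes $\lambda$ a circulation. So the heaviest edge into $s$ and the heaviest edge out of $s$ both have weight in $[\lambda(s)/k,\lambda(s)]$. Also, $y(s,a)^2$ is within a factor $2$ of $1+\lambda(s,a)$. Thus $|j_s-\hat\jmath_s|\le C$ unless $s$ is a root. For a root, use \eqref{eq:root} together with $|\log(1+z)-\log(1+z')|\le|\sqrt z-\sqrt{z'}|$.

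\emph{The $x$'s.} Write $M_*=M(s,a_s)\ge1/k$, $\lambda_*=\lambda(s,a_s)$ and $N_*=N(s,a_s)$. We have
\[
|x_s-\hat x_s|\le1+U_s\min\{1,|H_s-\hat H_s|\},\qquad U_s\le k+\sqrt{k\lambda(s)(1-M_*)}.
\]
This already gives the bound in terms of $\lambda(s)$. Moreover, $\min\{1,|H_s-\hat H_s|\}\le2|N_*-\lambda_*|/(1+\lambda_*)$. Lemma~\ref{lem:var} therefore gives
\[
\E|x_s-\hat x_s|\le1+k+2\sqrt{k\,\frac{1-M_*}{M_*}\,(1+11M_*G_s)}\le C\sqrt{1+g_s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity, the risk is at most the average of the risks of the $Q_t$. By stationarity, we may shift each $Q_t$ so that it computes $N$ from transitions $1,\dots,b$ of one common trajectory and predicts transition $b+t$. The product of the $b$ predictive probabilities is then a Bayes mixture. It is at least $W(\phi^*\mid N)$ times the likelihood of transitions $b+1,\dots,2b$ under $M_{\phi^*}$. Take expected logarithms and apply Lemma~\ref{lem:approx}. The risk is at most
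\[
\frac1b\Big(9kK+\E\log\frac1{W(\phi^*\mid N)}\Big),\qquad\text{where }b\ge n/4.
\]

Since $\sum_s\lambda(s)=b$, concavity bounds both sums in Lemma~\ref{lem:code} by $K\log(2+n/K)$. This is one of the two claimed bounds.

For the other, Lemma~\ref{lem:return} and concavity give
\[
\sum_s\log(2+g_s)\le2K\log\Big(2+\frac1K\sum_s\sqrt{g_s}\Big)\le CK\log(2+\tmix/r^3).
\]
The roots lie on vertex-disjoint cycles of the de Bruijn graph. A context on a cycle of length $p$ has period $p$. So at most $2\sqrt K$ of these cycles have length at most $r/2$, and at most $2K/r$ are longer. The roots therefore cost at most $C(K/r)\log(2+\tmix)\le CK\log(2+\tmix/r^3)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:start}: arbitrary initial context}\label{app:start}

Apply the predictor to the last $\lfloor n/2\rfloor$ symbols, and mix its output with the uniform distribution, giving the latter weight $1/n$. This raises the loss by at most $2/n$ and caps it at $\log(kn)$. The law of the retained symbols is within $2^{-\lfloor n/(2\tmix)\rfloor}\le2/n^2$ of the stationary law in total variation. So the risk exceeds the stationary bound by at most $2/n+2\log(kn)/n^2\le C/n$.\qed

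\section{Proof of Theorem~\ref{thm:lower}: the lower bound}\label{app:lower}

Identify $\calA$ with $\Z_k$, and assume the hypotheses of Theorem~\ref{thm:lower}. We bound Bayes risks from below, and we may give the predictor extra information. We use Pinsker's inequality in the form $\KL(\mu\|Q)\ge2(\mu(a)-Q(a))^2$. We also use the standard Beta posterior calculation:
\begin{equation}\label{eq:beta}
\inf_{\hat\theta}\E(\theta-\hat\theta)^2=\frac1{6(j+2)}\quad\text{for $\theta$ uniform on $[0,1]$ and $j$ Bernoulli$(\theta)$ samples.}
\end{equation}

\subsection{The parametric term and bounded orders}

\begin{lemma}\label{lem:base}
$\Risk(k,r,n,\tmix)\ge cK/n$.
\end{lemma}

\begin{proof}
Let $\nu=nk/K$ and $\delta=1/(5\sqrt\nu)\le1/(5r)$. Draw independent uniform signs $\sigma_v$ for $v\in\Z_k^{r-1}$, and let $v_t=(X_{t-r+2},\dots,X_t)$. Let the increment $X_{t+1}-X_{t+1-r}$ equal $0$ with probability $(1+\delta\sigma_{v_t})/k$, equal $1$ with probability $(1-\delta\sigma_{v_t})/k$, and take each other value with probability $1/k$.

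The uniform law on contexts is stationary for every $\sigma$. All entries of $P^r$ lie in $[1/(2K),2/K]$, so Remark~\ref{rem:doeblin} applies. Reveal $Z_0$ to the predictor.

Let $S_v(t)$ be the number of increments $0$ minus the number of increments $1$ drawn at $v$ up to time $t$. Splitting it into a martingale and a drift gives $\E|S_v(t)|\le\sqrt\nu+\delta\nu\le0.24/\delta$ for $t\le n$. Given the history up to time $n-r$, each value of $v_n$ has probability at most $2k/K$. Hence $\Pp(|S_{v_n}(n-r)|>1/\delta)\le0.48$.

Outside this event, $|S_{v_n}(n)|\le1/\delta+r\le2/\delta$. The posterior log-odds of $\sigma_{v_n}$ are then at most $6$ in absolute value, so its posterior variance is at least $e^{-6}$. By Pinsker's inequality, the risk is at least $c\delta^2$.
\end{proof}

\begin{lemma}\label{lem:short}
If $m=\lfloor\min\{\tmix,n/4\}\rfloor\ge\max\{64,2r\}$, then $\Risk(k,r,n,\tmix)\ge c(\log m)/n$.
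\end{lemma}

\begin{proof}
Let $\theta$ be uniform on $[0,1]$ and let $\beta=16/m$. The source emits only $0$ and $1$, and reads any other symbol as $0$. It emits $1$ with probability $\theta/2$ after a $1$, with probability $1-\beta$ after $10$, and with probability $1/n$ after $00$.

From any context, the suffix $00$ is reached within two steps with probability at least $\beta/2$. So it is reached by time $m/2$ with probability at least $3/4$. It is then kept until time $m$ with probability at least $3/4$. Thus $P^m(s,0^r)\ge1/2$ for all $s$. Remark~\ref{rem:doeblin} applies, and $\pi(0^r)\ge1/2$.

For $t\le1/\beta$, consider samples $0^{n-t}y_1\cdots y_t$ in which $y_1=1$ and $y$ does not contain $00$. Such a sample has probability at least $1/(32n)$ times the probability of $y$ under the chain with $\beta=0$ started at $y_1=1$. If $y_t=1$, the loss is at least $(\theta-\hat\theta)^2/2$, where $\hat\theta=2Q(1)$.

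In the chain with $\beta=0$, the word $y_1\cdots y_{t+1}$ can be simulated from $t$ Bernoulli$(\theta)$ variables and independent fair bits. At least one of $y_t,y_{t+1}$ equals $1$. By \eqref{eq:beta}, lengths $t$ and $t+1$ together contribute at least $c/(n(t+2))$ to the risk. Sum over odd $t$ with $t+1\le m/16$.
\end{proof}

\subsection{A clock and a set of bursts}

Until the final paragraph, assume that $\tmix\ge r^3$ and that $r\ge r_0$, for a large constant $r_0=r_0(k)$. Let $w$ and $h$ be the least integers with
\[
k^w\ge8k^5r,\qquad k^h\ge4k^3w,\qquad\text{and put }\ell=r-w.
\]
As $r$ grows, $h\to\infty$, $h=o(w)$ and $w=o(\ell)$. A \emph{window} is a word of length $w$. It is \emph{marked} if it contains $1^h$ when read cyclically.

\begin{lemma}[Clock]\label{lem:clock}
Let $v$ be a word of length $w-h$ that begins and ends with $0$ and has no two adjacent $1$'s. For every $\Lambda\in[w,r]$, there is a word $\Gamma$ that begins with $v1^h$ and ends with $1^hv$, whose windows are marked and pairwise distinct, and whose number of windows lies in $(\Lambda-w,\Lambda]$.
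\end{lemma}

\begin{proof}
Two cyclic occurrences of $01^h$ cannot overlap. By Bonferroni's inequality, the number of marked windows is at least
\[
wk^{w-h-1}-\tfrac12w^2k^{w-2h-2}\ge\tfrac12wk^{w-h-1}\ge r.
\]
View windows as edges between words of length $w-1$. The rotations of a window form a closed trail, which we call its class. Each marked window lies in the class of some $1^hy$. If $y$ and $y'$ differ in one position, their classes share a vertex that contains $1^h$: delete that position and read cyclically from the next one.

Start with the class of $1^hv$, minus the windows $1^jv1^{h-j}$ for $1\le j<h$. This is a trail from $v1^h$ to $1^hv$. It passes through every vertex of the class that contains $1^h$. Add the other marked classes one at a time, each reached from an earlier one by changing one position of $y$. The edge set stays connected, and it stays balanced except at the two ends. Hence it has an Euler trail.

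The only marked window with prefix $v1^{h-1}$ is $v1^h$, and the only one with suffix $1^{h-1}v$ is $1^hv$. So the trail has the required first and last edges. Its size starts at $w-h+1$, grows by at most $w$ at each stage, and ends at no less than $r-h+1$. Stop at the last stage of size at most $\Lambda$.
\end{proof}

A \emph{burst} is a word $1u\chi1$ with $u\in\Z_k^{w-7}$ and $\chi\in\{0,1\}$. It has length $w-4$, and we call $\chi$ its \emph{coin}. Let $\calU$ be the set of words $u$ such that, for both values of $\chi$, the burst has the following two properties.
\begin{itemize}
\item[(B1)] It has no run of $h-1$ ones and no run of at least $w/8$ zeros.
\item[(B2)] For each $j\ge1$, it does not end with $0^{j+4}$ once its last $j$ symbols are deleted, and it does not begin with $0^{j+4}$ once its first $j$ symbols are deleted.
\end{itemize}
A uniform $u$ violates (B1) with probability at most $wk^{3-h}+wk^{1-w/8}\le1/2$. It violates (B2) with probability at most $2\sum_{j\ge1}k^{-j-3}\le1/4$. Hence
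\begin{equation}\label{eq:U}
\tfrac14k^{w-7}\le|\calU|\le Cr.
\end{equation}

Choose distinct integers $\eta_1,\dots,\eta_5$ with sum $w-h-4$, each within $7$ of $(w-h)/5$. Put
\[
v=0^{\eta_1}10^{\eta_2}10^{\eta_3}10^{\eta_4}10^{\eta_5},\qquad\gamma_0=\lfloor0.17w\rfloor,\qquad\gamma_{33}=\lfloor0.18w\rfloor.
\]
The \emph{loop word} is
\begin{equation}\label{eq:loop}
(1u\chi1)\;0^{\gamma_1}1\;0^{\gamma_2}1\cdots0^{\gamma_{32}}1\;0^h\,\Gamma\,0^h1\;0^{\gamma_{33}},
\end{equation}
where $\gamma_1,\dots,\gamma_{32}$ are distinct integers in $[w/8,w/6]$. Their sum can be any of $4w/3-O(1)$ consecutive values. By Lemma~\ref{lem:clock}, we can therefore choose $\Gamma$ and the $\gamma_i$ so that \eqref{eq:loop} has length exactly $\ell$. The numbers $\gamma_0,\dots,\gamma_{33}$, $\eta_1,\dots,\eta_5$, $\eta_1+h$ and $\eta_5+h$ are all distinct and lie in $[w/8,w/4]$.

\subsection{The source and verification of the assumptions}

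Set
\[
m=\big\lfloor\min\{\tmix,\ nr^2/K\}\big\rfloor,\qquad D=k^{\ell-w+5},\qquad\alpha=\frac{\ell D}{16n},\qquad\beta=\frac{12\ell}{m}.
\]
Then $r^3\le m\le n/2$, $\beta\le1/2$ and $D\ge16$. Since $D=Kk^{5-2w}\le K/(2048r^2)$, we also have $m\alpha/\ell\le10^{-3}$.

The source is $X_t=X_{t-\ell}+Y_t$ in $\Z_k$, where the following procedure emits the symbols $Y_t$.
\begin{itemize}
\item \emph{Rest.} The last $w$ symbols are zero. With probability $1-1/\ell$, emit $0$ and stay at rest. Otherwise start a probe.
\item \emph{Probe.} Emit $1\xi10^{\gamma_0}$, with $\xi$ uniform in $\Z_k$. With probability $\alpha$, enter the loop at the $1$ that follows $0^{\gamma_2}$. Otherwise emit zeros until at rest.
\item \emph{Loop.} Emit \eqref{eq:loop} repeatedly, each time with an independent uniform $u\in\calU$. Whenever $0^{\gamma_2}$ is completed, leave with probability $\beta$ and emit zeros until at rest.
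\end{itemize}
When $Y_{t+1}$ is the coin of a burst with word $u$, its \emph{index} is
\[
i=(X_{t-\ell+2},\dots,X_t;\,u)\in\Z_k^{\ell-1}\times\calU.
\]
The coin equals $1$ with probability $\theta_i$. Under the prior, the $\theta_i$ are independent and uniform on $[0,1]$.

The \emph{position} is the point reached in the procedure, together with the part of $u$ already emitted if a coin is pending. The positions form a Markov chain whose law does not involve $\theta$, the coins, or the $\xi$'s. We call its path the \emph{skeleton}. The $Y$-window at time $t$ is $(Y_{t-w+1},\dots,Y_t)$.

\begin{lemma}[The source has order $r$]\label{lem:decode}
The $Y$-window determines the position.
\end{lemma}

\begin{proof}
\emph{Marked windows.} The windows of $\Gamma$ are marked and distinct. No other window that occurs is marked. Indeed, if a window contains only part of the first or last $1^h$ of $\Gamma$, and is not a window of $\Gamma$, then its opposite end lies in the adjacent $0^h$. Elsewhere, runs of ones have length at most $h-2$ by (B1), and reading cyclically adds at most one isolated $1$.

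\emph{Unmarked windows with a gap.} A \emph{gap} is a run of at least $w/8$ zeros with a nonzero symbol on each side, all inside the window. By (B1), bursts contain no gap. The gap lengths are distinct, so the length of the last gap and the symbols after it determine the position. The only length that is last at two places in \eqref{eq:loop} is $\eta_4$. At the start of $\Gamma$, the $1$ that closes it is followed by at most $\eta_5$ zeros. After the end of $\Gamma$, it is followed by more than $\eta_5$ zeros. These two cases are therefore distinguished.

\emph{Unmarked windows without a gap.} Let $L$ and $T$ count the leading and trailing zeros. If the window overlaps a burst, it has one of three forms:
\[
0^j(\text{prefix}),\ \ 4<j\le\gamma_{33};\qquad0^j(\text{burst})0^{4-j};\qquad(\text{suffix})0^j,\ \ 4<j\le\gamma_1.
\]
By (B2), these have $L=j>T$, $L+T=4$, and $T=j>L$, respectively. So $(L,T)$ locates the burst, and $\max\{L,T\}\le w/4$.

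In every remaining window, the nonzero symbols lie within three consecutive places, so $\max\{L,T\}>w/4$. If $T\le\gamma_0$, the first nonzero symbol is the start of a probe. If $T>\gamma_0$, the procedure is $w-T$ zeros away from rest.

Finally, a burst is shorter than $w$. Once it is located, the emitted part of $u$ can be read from the window.
\end{proof}

A context corresponds bijectively to the pair formed by its $Y$-window and its \emph{block} $(X_{t-\ell+1},\dots,X_t)$. By Lemma~\ref{lem:decode}, the procedure therefore defines a kernel of order $r$. If the $Y$-window of a context never occurs in the procedure, we set $Y_{t+1}=0$ there.

Call time $t$ \emph{fresh} if the procedure is at rest at $t$, and every residue class modulo $\ell$ contains a time in $(t-m,t]$, later than the last coin, at which a $\xi$ was emitted. Freshness depends only on the skeleton. At a fresh time, each coordinate of the block has received its own uniform summand since the last coin. So, given the skeleton, the block is uniform and independent of the history up to that coin.

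\begin{lemma}[Mixing]\label{lem:fresh}
From any context at time $0$, time $m$ is fresh with probability at least $1/2$. Consequently, Assumption~\ref{as:mix} holds for every $\theta$.
\end{lemma}

\begin{proof}
A window that occurs in the procedure is reached within $w$ steps. The loop offers an exit every $\ell$ steps. So rest is reached by time $m/2$, except with probability at most $e^{-\beta m/(4\ell)}=e^{-3}$. After that, the procedure can be coupled with the one that has $\alpha=0$. The two agree until time $m$, except with probability at most $m\alpha/\ell\le10^{-3}$.

When $\alpha=0$, the procedure is at rest unless a probe began in the last $w+3$ steps. This has probability at most $(w+3)/\ell$, even given the past $\ell$ steps earlier. Hence each stretch of $\ell$ steps puts a $\xi$ in a given residue class with conditional probability at least $1/(2\ell)$. At least $m/(4\ell)$ such stretches remain, so some class is missed with probability at most $\ell e^{-m/(8\ell^2)}\le\ell e^{-r/8}$.

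For large $r$, these failure probabilities, including that of not being at rest at time $m$, sum to less than $1/2$. Apply Remark~\ref{rem:doeblin}, with $\nu$ uniform on the contexts whose $Y$-window is $0^w$.
\end{proof}

\subsection{Completion of the lower-bound proof}

\begin{lemma}\label{lem:bayes}
The Bayes risk is at least $c(K/n)\log(2+m/r^3)$.
\end{lemma}

\begin{proof}
The pair (position, block) is a Markov chain, and the law of $Y_{t+1}$ does not depend on $X_{t+1-\ell}$. So a stationary position with an independent uniform block is stationary for this chain, whatever $\theta$ is. By uniqueness of $\pi$, this chain generates the stationary source. Reveal its state at time $0$, the skeleton up to time $n$, and $Y_1,\dots,Y_n$. The likelihood of $\theta$ is then a product of Bernoulli factors, one for each revealed coin.

For $1\le t\le1/\beta$, let $A_t$ be the event that $Y_{n+1}$ is the $t$-th coin of a visit to the loop, and that the probe leading to this visit began right after a fresh time. That fresh time is a deterministic $n_t\ge n-(t+1)\ell\ge n-m$. The events $A_t$ are disjoint, and Lemma~\ref{lem:fresh} gives
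\begin{equation}\label{eq:At}
\Pp(A_t)\ge\frac12\cdot\frac\alpha\ell\,(1-\beta)^{t-1}\ge\frac{\alpha}{8\ell}.
\end{equation}
Condition on $A_t$, and let $i$ be the index of the coin $Y_{n+1}$.

\emph{Earlier visits.} Within one visit, all coins fall in one residue class modulo $\ell$, and the index omits that class. From one coin to the next, the $X$-part of the index changes by a fixed word plus the new $u$, placed in fixed coordinates. So a visit uses at most $k\cdot k^{w-7}|\calU|$ indices, which is a fraction $1/D$ of all indices.

Freshness at $n_t$ has probability at least $1/2$, and the rest of $A_t$ concerns only later randomness. So the conditional expected number of earlier visits with a revealed coin is at most $2(1+n\alpha/\ell)=2+D/8$. By freshness, $i$ is uniform and independent of the indices used in those visits. It is therefore among them with probability at most $2/D+1/8\le1/4$.

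\emph{The current visit.} Let $u_1,\dots,u_t$ be its burst words, and fix $t'<t$. Suppose that coins $t'$ and $t$ have the same index. Equality of the $X$-parts determines $u_t$ from $u_{t'+1},\dots,u_{t-1}$, and equality of the $u$-parts then determines $u_{t'}$. This has probability at most $|\calU|^{-2}$. By Markov's inequality, with probability at least $3/4$ the visit has shown at most $4t/|\calU|^2$ coins with index $i$.

With conditional probability at least $1/2$, therefore, no earlier visit used $i$ and the last bound holds. This event, and all indices of the current visit, are determined by the initial state, the skeleton, the $\xi$'s, and the coins of earlier visits. Given these variables, on this event, $\theta_i$ is still uniform and independent of the other parameters. Its only observations are at most $4t/|\calU|^2$ independent Bernoulli$(\theta_i)$ coins. By Pinsker's inequality and \eqref{eq:beta}, the conditional expected loss is at least $1/(6+12t/|\calU|^2)$.

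Combining this with \eqref{eq:At}, the Bayes risk is at least
\[
\frac{\alpha}{16\ell}\sum_{1\le t\le1/\beta}\frac{|\calU|^2}{12(|\calU|^2+t)}\ \ge\ c\,\frac{D|\calU|^2}{n}\log\Big(1+\frac{\lfloor1/\beta\rfloor}{|\calU|^2+1}\Big).
\]
By \eqref{eq:U}, $D|\calU|^2\ge k^{r-9}/16$, and the ratio inside the logarithm is at least $cm/r^3$. Since $m\ge r^3$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $r<r_0$, so that $K\le C$. Lemma~\ref{lem:short} gives the claim when $\min\{\tmix,n\}$ exceeds a constant, and Lemma~\ref{lem:base} gives it otherwise.

Now let $r\ge r_0$. If $\tmix<r^3$, Lemma~\ref{lem:base} suffices. Otherwise apply Lemma~\ref{lem:bayes}. Since $n\ge r^2K$,
\[
\frac m{r^3}\ge\frac12\min\Big\{\frac{\tmix}{r^3},\frac n{rK}\Big\}\ge\frac12\min\Big\{\frac{\tmix}{r^3},\frac nK\Big\}^{1/2}.
\]
The square root changes the logarithm only by a constant factor.
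\end{proof}

\end{document}
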